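\documentclass[12pt,twoside]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\vskip 1ex}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{
\vskip 2mm\bf\Large\hrule height5pt \vskip 4mm
Five Contracts Suffice:\\ Axioms for Almost Rational Reinforcement Learning
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sunehag and Hutter showed that a complete decision maker whose
acceptable contracts form a convex cone, and who respects sure gains
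and losses, acts on probabilistic beliefs. We remove the cone axiom
and prove a sharp quantitative theorem. If no five acceptable
contracts of unit stake combine to a sure loss of more than $\eps$,
then one probability distribution explains every decision at that
stake to within the same $\eps$, however many events there are. With
$3s+2$ contracts the error is $\eps/s$. These constants are optimal.
For countably many events we give a necessary and sufficient condition
for exact beliefs to be countably additive. The proof rests on a fixed
point for random order statistics. It also proves the conjecture of
Brudnyi and Kalton that the second Whitney constant of a cube is at
most $2$, and lowers the bound on the Kalton--Roberts constant from
$18.71$ to $5$.
\def\contentsname{\centering\normalsize Contents}\setcounter{tocdepth}{1}
{\parskip=-2.7ex\tableofcontents}
\end{abstract}

\newpage
\section{Introduction}

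We ask how consistent an agent has to be before its behavior can be
described by a probabilistic model of its environment. As in
reinforcement learning, rewards are given. A contract specifies a
reward for each event, and the agent is described by the set $Z$ of
contracts it accepts.

The derivation of probabilities from betting behavior goes back to
\cite{Ram31,deF37}, and a derivation of both probabilities and
utilities is in \cite{Sav54}. Our starting point is the formulation of
Sunehag and Hutter \cite{SH11}, which has four axioms:
\begin{enumerate}
\item Completeness: the agent has a decision for every contract;
\item Symmetry: rejecting $x$ amounts to accepting $-x$;
\item Convexity: $Z$ is closed under nonnegative linear combinations;
\item Positivity: $Z$ contains the nonnegative contracts and no
contract that loses on every event.
\end{enumerate}
Their main theorem says that a hyperplane, given by an expectation,
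then separates acceptance from rejection. The third axiom is the
demanding one. It requires exact consistency among any number of
contracts of any size, and the theorem gives no information about an
agent that violates it slightly. We keep completeness and replace the
last two axioms by a bound on what the agent can be made to lose
through a few contracts of bounded stake.

Sure loss is an established measure of incoherence \cite{SSK02}, and
has recently been applied to language models \cite{AS26}. By duality,
the largest sure loss per unit of total stake equals the distance to a
coherent forecast. That identity allows books with arbitrarily many
bets. Approximate versions of axioms that involve only a few
alternatives are studied in \cite{CE25}. There, the bounds for
lotteries grow with the number of prizes, while the bounds for
subjective probability are independent of the dimension but need
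control of the violations at arbitrarily large stakes.

The closest earlier mathematics is the theorem of Kalton and Roberts
\cite{KR83} that a set function which is additive up to an error $1$
is within a universal constant $K$ of an additive one. The discovery
that such bounds can be independent of the dimension is theirs. Their
proof uses expander graphs and gives $K\leq 44.5$. This was improved
to $38.8$ in \cite{BPR13} and to $18.70835$ in \cite{HK26}, while
$K\geq 3$ by \cite{GGK21}. Related constants are bounded in
\cite{FFT20}. The counterpart for functions on a solid cube is the
Whitney constant $w_2$. Brudnyi and Kalton \cite{BK00} proved
$w_2\leq 802$ in every dimension and conjectured $w_2\leq 2$. The best
earlier bound we know of is $73$ \cite{BPR13}.

Our main result is a dimension-free form of the theorem of \cite{SH11}
with the best possible constant. A bound $\eps$ on the sure loss from
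five contracts gives probabilities with error $\eps$, and a bound
$\eps$ for $3s+2$ contracts gives error $\eps/s$. Three contracts give
error $5\eps$, and two give no such bound. The same method yields
$w_2\leq 2$ and $K\leq 5$.

As in \cite{KR83,FFT20,HK26}, we pass by duality to a large family of
contracts and cut its members into pieces whose prices cancel on
average. What is new is the way of cutting. It uses no expanders, but
an exact identity that comes from a recursive distributional equation
in the sense of \cite{AB05}. The device of comparing two independent
messages sent in opposite directions is familiar from Aldous' work on
random assignment \cite{Ald01}, and min--max recursions that preserve
every distribution appear in \cite{MS20}.

Section \ref{two} treats finitely many events. It states the main
theorem, proves that its constants are optimal, develops the identity
and applies it to the two classical constants. Section \ref{three}
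proves the main theorem in a form that includes countably many events,
and then turns to countable additivity and to other spaces of
contracts. Section \ref{four} draws the consequence for agents that
choose between policies.

\section{Almost Rational Decisions about Contracts}\label{two}

Let $\Omega$ be the set of events. It is finite in this section unless
we say otherwise, but the definitions apply to any $\Omega$. A real
number also denotes the corresponding constant contract.

\begin{definition}[Contract, Stake]
A contract is a bounded real vector $x=(x_k)_{k\in\Omega}$. Its stake
is $\osc x=\sup x-\inf x$. We write $B=\{x\mid\osc x\leq 1\}$.
\end{definition}

The stake is a seminorm, and it does not change when a price is
subtracted from the contract. For example, a bet that pays $1$ on a
set of events lies in $B$ whatever it costs. The bound $1$ only fixes
the unit of reward.

\begin{definition}[Complete Decision Maker, Sure Loss]
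A decision maker is a set $Z$ of contracts, called acceptable. It is
complete if $x\in Z$ or $-x\in Z$ for each $x\in B$. Its sure loss
from $n$ contracts is
$$
 L_n=\sup\{-\sup(x^1+\dots+x^n)\mid x^1,\dots,x^n\in Z\cap B\},
$$
where repetitions are allowed.
\end{definition}

A complete decision maker accepts $0$, so
$0\leq L_1\leq L_2\leq\dots\leq\infty$. We assume no convexity,
monotonicity, continuity or measurability of $Z$.

\begin{definition}[Explanation]
An expectation is a positive linear functional $f$ on contracts with
$f(1)=1$. It explains $Z$ within $\delta\geq0$ if
\begin{equation}\label{explain}
 \{x\in B\mid f(x)>\delta\}\ \subseteq\ Z\cap B\ \subseteq\
 \{x\in B\mid f(x)\geq-\delta\}.
\end{equation}
\end{definition}

For complete $Z$ the second inclusion implies the first, because
$f(x)>\delta$ then rules out $-x\in Z$. For finite $\Omega$, the
expectations are the maps $f(x)=\sum p_kx_k$ with $p$ a probability
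vector.

\subsection{Approximate Probabilities}

\begin{theorem}[Existence of Approximate Probabilities]\label{thm:main}
Let $Z$ be a complete decision maker on finitely many events, and
suppose that
\begin{equation}\label{epsZ}
 \eps(Z):=\min\Big\{5L_3,\ \ L_3+L_4,\ \
 \inf_{s=1,2,\dots}\frac{L_{3s+2}}{s}\Big\}
\end{equation}
is finite. Then some probability vector explains $Z$ within $\eps(Z)$,
and in particular within $L_5$.
\end{theorem}
\begin{proof}
This is the finite case of Theorem \ref{thm:sep} below.
\end{proof}

Under the axioms of \cite{SH11}, a sum of acceptable contracts is
acceptable and so cannot lose on every event. Hence $L_3=0$. Since $Z$
is then a cone, \eqref{explain} extends from $B$ to all contracts, and
we recover \cite[Theorem 5]{SH11}.

\begin{remark}[Converse and Uniqueness]\rm
If $f$ explains $Z$ within $\delta$, then $L_n\leq n\delta$. So the
least error of any explanation lies between $L_5/5$ and $L_5$. If $f'$
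also explains $Z$ within $\delta$, then $|f-f'|\leq2\delta$ on $B$.
Indeed, if $f(x)>f'(x)+2\delta$, some constant $t$ would have
$f(x-t)>\delta$ and $f'(x-t)<-\delta$.
\end{remark}

\begin{example}[Two Contracts are not Enough]\rm
On $m\geq3$ events let $Z=\{x\mid\max x+\min x\geq0\}$, which is
complete. Both $\max x+\min y$ and $\min x+\max y$ are at most
$\max(x+y)$, so $L_2=0$. If $e^k$ is the $k$th unit vector, the
contracts $e^k-\half$ are acceptable and have average $\frac1m-\half$.
Every explanation therefore has error at least $\half-\frac1m$.
\end{example}

\subsection{Optimality of the Constants}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $n\geq3$ and $0\leq C<3/(n-2)$. There is a complete decision maker
on finitely many events that has $L_n<\infty$ and is not explained
within $CL_n$ by any probability vector.
\end{theorem}

For $n=3s+2$ we have $3/(n-2)=1/s$. Thus none of the constants $1/s$
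in \eqref{epsZ} can be lowered.

\medskip
\begin{proof}
Choose an integer $Q\geq3$ so large that
$$
 M:=\frac{3-2/Q}{n-2+4/Q}>C .
$$
Put $R=n(n+1)Q$ and $N=QR$. The events are the $R$-element subsets $k$
of $\{1,\dots,N\}$. Let $m$ be their number and $f_0$ the uniform
expectation. Define $u^i_k=\half$ if $i\in k$ and $u^i_k=-\half$
otherwise. Then
\begin{equation}\label{uavg}
 f_0(u^i)=\frac1Q-\frac12<0,\qquad
 \frac1N\sum_{i=1}^Nu^i=\frac1Q-\frac12 .
\end{equation}
The $u^i$ are distinct, and none is the negative of another. Let
$h=1/(4nQ)$, and let $G$ be the finite set of vectors in
$[-\half,\half]^\Omega$ whose coordinates are multiples of $h$. It
contains every $u^i$. Call an $n$-tuple of members of $G$ balanced if
its sum has stake at most $1/Q$.

\emph{Step 1: counting.} Consider a list of $V$ balanced tuples.
Suppose that $T$ of their $nV$ entries are marked, that each marked
entry is some $u^i$, and that the unmarked entries are grouped into
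pairs $y,-y$. We claim that $V\geq MT$.

Form a multigraph, with loops allowed, whose vertices are the tuples
and whose edges are the pairs. In a component with fewer than $Q$
vertices, the sum of all entries has stake less than $1$ and equals
the sum of the marked entries. There are fewer than $nQ$ of these, so
one event contains all their indices and another contains none. The
stake of their sum is therefore their number, which must be $0$.
Deleting such components reduces $V$ and preserves $T$, so we may
assume there are none.

Each component can now be divided into connected pieces with between
$Q$ and $(n+1)Q$ vertices. To do so, root a spanning tree. While at
least $Q$ vertices remain, remove a smallest set of size at least $Q$
that consists of a vertex and all its remaining descendants. Such a
set has at most $1+n(Q-1)$ vertices. Join any final remainder to the
last piece removed.

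There are $(nV-T)/2$ edges and at most $V/Q$ pieces, so at least
$V-V/Q$ edges lie inside pieces. The number $D$ of edges between
different pieces thus satisfies
$$
 D\leq\frac{n-2}{2}V-\frac T2+\frac VQ .
$$
A piece $P$ has at most $R$ marked entries. Choose an event $k(P)$
containing all their indices. Add up $y_{k(P)}-f_0(y)$ over all
entries $y$, where $P$ is the piece in which the entry occurs. Each
tuple contributes at most $1/Q$. On the other hand, a marked entry
contributes $1-1/Q$, a pair inside a piece contributes $0$, and any
other pair contributes at least $-1$. Hence $(1-1/Q)T-D\leq V/Q$.
Together with the bound on $D$ this gives $V\geq MT$.

\emph{Step 2: duality.} There is an odd function $g:G\to\R$ such that
\begin{equation}\label{gsys}
 \sum_{r=1}^ng(y^r)\leq1\ \text{ for all balanced }(y^1,\dots,y^n),
 \qquad -g(u^i)\leq-M\ \text{ for all }i.
\end{equation}
This is a finite system of linear inequalities with rational
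coefficients. If it had no solution, Farkas' lemma would give
nonnegative integer multipliers for which the left sides add up to $0$
for every odd $g$, while the right sides add up to a negative number
$V-MT$. Here $V$ and $T$ are the totals of the multipliers of the two
kinds. We may take all multipliers even. List each tuple as often as
its multiplier says, and mark as many entries $u^i$ as the multiplier
of $u^i$ says. The vanishing of the left side means that this is
possible and that $y$ and $-y$ then occur equally often among the
unmarked entries. The entry $0$ occurs an even number of times. This
contradicts Step 1.

\emph{Step 3: the decision maker.} For $x\in B$ obtain $\rho(x)\in G$
by subtracting $(\max x+\min x)/2$ and rounding each coordinate
towards zero to a multiple of $h$. The map $\rho$ is odd, is unchanged
by adding constants, fixes each $u^i$, and has
$\osc(\rho(x)-x)\leq2h$. Choose $\tau>0$ with $\tau\max|g|\leq h/m$
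and put
$$
 v(x)=f_0(x)+\tau g(\rho(x)),\qquad Z=\{x\in B\mid v(x)\geq0\}.
$$
Since $v$ is odd, $Z$ is complete. Let $x^1,\dots,x^n\in Z$ have sum
$S$. Then
$$
 \max S\ \geq\ f_0(S)+\frac{\osc S}{m}\ \geq\
 -\tau\sum_rg(\rho(x^r))+\frac{\osc S}{m}.
$$
If $\osc S\leq2nh$, the tuple $(\rho(x^r))_r$ is balanced and the
right side is at least $-\tau$. Otherwise it is at least
$-nh/m+2nh/m>0$. So $L_n\leq\tau$.

The contracts $u^i-v(u^i)$ are acceptable. By \eqref{uavg} and
\eqref{gsys}, their average is a constant that is at most $-\tau M$.
Every explanation therefore has error at least
$\tau M>C\tau\geq CL_n$.
\end{proof}

\begin{remark}\rm
Restoring the positivity axiom would not improve the constants. In the
example, $\rho(x)\neq0$ forces $\osc x\geq2h$, and it follows that
$\min x\leq v(x)\leq\max x$ on $B$. Completeness, on the other hand,
is essential for Theorem \ref{thm:main}. The set $\{0,u^1,\dots,u^N\}$
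has $L_n=0$, although the $u^i$ average to $\frac1Q-\half$.
\end{remark}

\subsection{Splitting into Symmetric Contracts}

Call a random vector $Y$ symmetric if $Y$ and $-Y$ have the same law.
Any odd function of such a vector has mean zero, however far from
linear the function is. Our aim is to write a centered random contract
as a sum of a few symmetric ones. We use $\E$ for averages over this
auxiliary randomness, and enlarge probability spaces when needed.

\begin{lemma}[Order Statistics]\label{lem:order}
Let $d\geq3$, let $J$ be finite, and let $(K_j)_{j\in J}$ be a random
vector each of whose coordinates is uniform on $\{1,\dots,d-1\}$. The
dependence between the coordinates is arbitrary. There are symmetric
random vectors $U^1,\dots,U^d\in\{-\half,\half\}^J$ such that almost
surely
$$
 U^1_j+\dots+U^d_j=K_j-\frac d2\qquad\text{for all }j\in J.
$$
\end{lemma}
\begin{proof}
Given $d-1$ vectors in $[0,1]^J$, let $\Phi_K$ return the vector whose
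$j$th coordinate is the $K_j$th smallest of their $j$th coordinates.
Let $\mathcal C$ be the set of Borel probability measures on $[0,1]^J$
whose one-dimensional marginals are all uniform. It is nonempty,
convex and compact under weak convergence. For $\mu\in\mathcal C$, let
$T\mu$ be the law of $\Phi_K(M^1,\dots,M^{d-1})$, where the $M^r$ have
law $\mu$ and are independent of each other and of $K$.

Choosing a member of a list by a uniformly random rank is the same as
choosing a uniformly random member. Hence $T\mu\in\mathcal C$. The map
$T$ is continuous, because $\mu\mapsto\mu^{\otimes(d-1)}$ is
continuous and so is $\Phi_K$ for each of the finitely many values of
$K$. By the Schauder--Tychonoff theorem there is $\mu\in\mathcal C$
with $T\mu=\mu$.

Now take $d$ vectors $M^1,\dots,M^d$ with this law, independent of
each other and of $K$. Let $N^r$ be $\Phi_K$ applied to the $d-1$
vectors other than $M^r$, and put
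$$
 U^r_j=\half\sign(N^r_j-M^r_j).
$$
The vectors $M^r$ and $N^r$ are independent and both have law $\mu$.
Exchanging them negates $U^r$, so $U^r$ is symmetric.

Fix $j$. Almost surely the numbers $M^1_j,\dots,M^d_j$ are distinct.
Write them as $m_1<\dots<m_d$. If $M^r_j$ is one of the $K_j$
smallest, then $N^r_j=m_{K_j+1}>M^r_j$. If it is not, then
$N^r_j=m_{K_j}<M^r_j$. So exactly $K_j$ of the $U^r_j$ equal $\half$
and the other $d-K_j$ equal $-\half$.
\end{proof}

\begin{lemma}[Symmetric Splitting]\label{lem:split}
Let $\Omega$ be any set, let $X^1,\dots,X^N\in\R^\Omega$ have sum $0$,
and let $I$ be uniform on $\{1,\dots,N\}$. Suppose that either
\begin{enumerate}
\item[(a)] $d=3$ and $|X^i_k|\leq\half$ for all $i,k$; or
\item[(b)] $d=2s+2$ for an integer $s\geq1$, and
$|X^i_k-X^{i'}_k|\leq s$ for all $i,i',k$.
\end{enumerate}
Then $X^I=Y^1+\dots+Y^d$ for symmetric random vectors
$Y^r\in[-\half,\half]^\Omega$ that take finitely many values. If the
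$X^i$ are rational, so are the $Y^r$. In case (a), if
$X^i_k=\pm\half$ for all $i$ at some $k$, then $Y^r_k=\pm\half$ for
all $r$.
\end{lemma}
\begin{proof}
By repeating the list we may assume that $d-1$ divides $N$. Let $J$ be
the set of vectors $\kappa\in\R^N$ in which each of the values
$1-\frac d2,2-\frac d2,\dots,\frac d2-1$ occurs $N/(d-1)$ times. We
first show that for every $k$, the column $b=(X^i_k)_{i\leq N}$ lies
in the convex hull of $J$.

By Rado's theorem \cite{Rad52}, $b$ is a convex combination of the
permutations of $\kappa$ if the two vectors have the same sum and, for
every $t$, any $t$ entries of $b$ add up to at most the sum $H_t$ of
the $t$ largest entries of $\kappa$. Both total sums are $0$. Let $S$
be a set of $t$ indices. In case (a),
$\sum_{i\in S}b_i\leq\half\min(t,N-t)=H_t$.

In case (b), put $q=2s+1$ and $w=qt/N$. Write $w=j+\theta$ with
$j\in\{0,\dots,2s\}$ and $\theta\in[0,1]$. Then
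$$
 \sum_{i\in S}b_i=\frac1N\sum_{i\in S,\,i'\notin S}(b_i-b_{i'})
 \leq\frac{s\,t(N-t)}{N}=\frac{N}{2q}\Big(1-\frac1q\Big)w(q-w).
$$
The entries of $\kappa$ are $s,s-1,\dots,-s$, each $N/q$ times, so
$$
 H_t=\frac Nq\Big(\frac{j(q-j)}2+\theta(s-j)\Big)
 =\frac N{2q}\big(w(q-w)-\theta(1-\theta)\big).
$$
The required inequality follows from
$$
 w(q-w)\geq j(1-\theta)+(2s-j)\theta+\theta(1-\theta)
 \geq q\,\theta(1-\theta).
$$

Thus there are convex weights $\lambda_k(\kappa)$ with
$X^i_k=\sum_{\kappa\in J}\lambda_k(\kappa)\kappa_i$ for all $i$. We
take them rational if the column is rational, and a point mass if the
column belongs to $J$. In case (a) the latter holds for each column
with entries $\pm\half$. Apply Lemma \ref{lem:order} to
$K_\kappa=\kappa_I+\frac d2$, $\kappa\in J$, and put
$$
 Y^r_k=\sum_{\kappa\in J}\lambda_k(\kappa)\,U^r_\kappa .
$$
Being a fixed linear image of $U^r$, the vector $Y^r$ is symmetric and
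takes finitely many values. Its coordinates have the stated
properties, and
$\sum_rY^r_k=\sum_\kappa\lambda_k(\kappa)\kappa_I=X^I_k$.
\end{proof}

\subsection{Almost Additive Prices and Odds}

Suppose that the agent quotes a number for each contract, or only for
each bet on a set of events. Lemma \ref{lem:split} applies directly to
this classical form of the problem.

\begin{theorem}[Affine Approximation]\label{thm:affine}
Let $D=\{0,1\}^m$ or $D=([0,1]\cap\mathbb Q)^m$. Suppose that
$h:D\to\R$ satisfies
$$
 |h(a)+h(b)-h(a')-h(b')|\leq\eps\quad\text{whenever }a+b=a'+b'.
$$
Then some affine function is within $\eps$ of $h$ on all of $D$.
\end{theorem}
\begin{proof}
It suffices to approximate on each finite $F$ with
$\{0,1\}^m\subseteq F\subseteq D$. Indeed, the affine functions that
work on $F$ form a compact set, and these sets then have the finite
intersection property. By duality, the uniform distance on $F$ from
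$h$ to the affine functions is the maximum of $\sum_a\lambda_ah(a)$
subject to $\sum|\lambda_a|\leq1$, $\sum\lambda_a=0$ and
$\sum\lambda_aa=0$. This polytope has rational vertices. After
clearing denominators, we need to show that
\begin{equation}\label{dual}
 \frac1N\sum_{i=1}^Nt_ih(a^i)\leq\eps
\end{equation}
whenever $a^i\in D$, $t_i=\pm1$, $\sum t_i=0$ and $\sum t_ia^i=0$.

Apply Lemma \ref{lem:split}(a) to the vectors
$X^i=t_i\,(\half,\,a^i-\half)\in\R^{1+m}$. The resulting vectors have
the form $Y^r=\sigma_r(\half,\,b^r-\half)$ with $\sigma_r=\pm1$ and
$b^r\in D$. Negating $Y^r$ changes $\sigma_r$ and keeps $b^r$, so
$\E[\sigma_rh(b^r)]=0$. The left side of \eqref{dual} is therefore the
mean of
\begin{equation}\label{defect}
 t_Ih(a^I)-\sum_{r=1}^3\sigma_rh(b^r).
\end{equation}
The first coordinate gives $t_I=\sigma_1+\sigma_2+\sigma_3$. So in
each realization two of the signs equal $t_I$ and one, say $\sigma_3$,
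equals $-t_I$. The other coordinates then give $a^I+b^3=b^1+b^2$, and
\eqref{defect} equals
$t_I\big(h(a^I)+h(b^3)-h(b^1)-h(b^2)\big)\leq\eps$.
\end{proof}

\begin{corollary}[The Brudnyi--Kalton Conjecture]
For every $m$ and every continuous $h:[0,1]^m\to\R$ there is an affine
function $A$ with
$$
 \max_x|h(x)-A(x)|\ \leq\
 2\max_{x,y}\Big|h(x)+h(y)-2h\Big(\frac{x+y}2\Big)\Big|.
$$
\end{corollary}
\begin{proof}
Two pairs with the same sum have the same midpoint. So Theorem
\ref{thm:affine} applies on the rational points, with $\eps$ equal to
the right side. The bound extends by continuity.
\end{proof}

\begin{corollary}[The Kalton--Roberts Constant]
Let $\nu$ be a real function on an algebra of sets with
$\nu(\emptyset)=0$ and $|\nu(A\cup A')-\nu(A)-\nu(A')|\leq\Delta$ for
disjoint $A,A'$. Then some finitely additive signed measure is
uniformly within $5\Delta$ of $\nu$.
\end{corollary}
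\begin{proof}
By compactness of $\prod_A[\nu(A)-5\Delta,\nu(A)+5\Delta]$ it suffices
to treat finite algebras (see also \cite[Lemma 2.1]{HK26}), which we
identify with $\{0,1\}^m$. Suppose that $1_A+1_{A'}=1_C+1_{C'}$. Then
$A\setminus C=C'\setminus A'$ and $C\setminus A=A'\setminus C'$. Split
each of $A,C$ into $A\cap C$ and the rest, and each of $A',C'$ into
$A'\cap C'$ and the rest. The same four parts arise from $A,A'$ as
from $C,C'$, so
$$
 |\nu(A)+\nu(A')-\nu(C)-\nu(C')|\leq4\Delta .
$$
If $A=\emptyset$, then $A'$ is the disjoint union of $C$ and $C'$, and
the bound improves to $\Delta$.

We use duality as before, now for linear functions. We must show that
$\sum_{i=1}^Nt_i\nu(A_i)\leq5\Delta N$ whenever $t_i=\pm1$ and
$\sum t_i1_{A_i}=0$. Append $N'\leq N$ signed copies of $\emptyset$ to
make the signs add up to $0$, and run the proof of \eqref{dual} on the
longer list. The quantity \eqref{defect} is at most $4\Delta$ for an
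original index and at most $\Delta$ for an appended one. Hence
$\sum t_i\nu(A_i)\leq4\Delta N+\Delta N'\leq5\Delta N$.
\end{proof}

\section{Countably Many Events}\label{three}

We now allow $\Omega=\mathbb N$, so that the contracts form the space
$\ell^\infty$ and an expectation corresponds to a finitely additive
probability. The next theorem in fact holds for every $\Omega$.

\begin{theorem}[Approximate Linear Separation]\label{thm:sep}
Let $Z$ be a complete decision maker on any nonempty set of events,
with $\eps(Z)<\infty$. Then some expectation explains $Z$ within
$\eps(Z)$.
\end{theorem}
\begin{proof}
\emph{Step 1: prices.} For $y\in B$ let
$c(y)=\sup\{t\in\R\mid y-t\in Z\}$. We have
$c(y)\leq L_1+\sup y<\infty$. If $t>c(y)$, then $y-t\notin Z$, so
$-y+t\in Z$ and $c(-y)\geq-t$. Hence $c$ is finite everywhere and
$c(y)+c(-y)\geq0$. In particular, for symmetric $Y\in B$ with finitely
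many values,
\begin{equation}\label{sym}
 \E\,c(-Y)\geq0 .
\end{equation}
Also $c\geq0$ on $Z\cap B$. Applying the definition of $L_n$ to
acceptable contracts $y^r-t_r$ and taking suprema over the $t_r$ gives
\begin{equation}\label{book}
 \sum_{r=1}^nc(y^r)\leq L_n+\sup\sum_{r=1}^ny^r
 \qquad(y^1,\dots,y^n\in B).
\end{equation}

\emph{Step 2: from long books to short ones.} Let
$x^1,\dots,x^N\in Z\cap B$ have average $\bar x$. We show that
\begin{equation}\label{long}
 \sup\bar x\geq-\eps(Z).
\end{equation}
Write $x^i=a^i+t_i$ with $a^i\in[-\half,\half]^\Omega$ and
$t_i\in\R$. Let $\bar a$ and $\bar t$ be the averages, so that
$\sup\bar x=\bar t+\sup\bar a$.

Apply Lemma \ref{lem:split}(b) to $X^i=s(a^i-\bar a)$. Consider the
$3s+2$ contracts consisting of $s$ copies of $x^I$ and
$-Y^1,\dots,-Y^{2s+2}$. They lie in $B$ and add up to $s(t_I+\bar a)$.
By \eqref{book} and $c(x^I)\geq0$,
$$
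 \sum_rc(-Y^r)\leq L_{3s+2}+s(t_I+\sup\bar a).
$$
Averaging and using \eqref{sym}, we get
$0\leq L_{3s+2}+s\sup\bar x$.

Next apply Lemma \ref{lem:split}(a) to the list consisting of
$a^1,\dots,a^N$ and $N$ copies of $-\bar a$. When $a^i$ is drawn,
$x^i-Y^1-Y^2-Y^3=t_i$, so $\sum_rc(-Y^r)\leq L_4+t_i$. When $-\bar a$
is drawn, $-Y^1-Y^2-Y^3=\bar a$, so
$\sum_rc(-Y^r)\leq L_3+\sup\bar a$. Averaging gives
$0\leq L_3+L_4+\sup\bar x$.

To finish the proof of \eqref{long} we show that $L_4\leq4L_3$. Let
$z^1,\dots,z^4\in Z\cap B$ have sum $S$. The contracts
$$
 u^\pm=\pm\frac{z^1-z^2}4-\frac{z^3}2,\qquad
 v^\pm=\pm\frac{z^1-z^2}4-\frac{z^4}2
$$
lie in $B$. The triples $(z^3,u^+,u^-)$ and $(z^4,v^+,v^-)$ have sum
$0$, while $(z^1,-u^+,-v^+)$ and $(z^2,-u^-,-v^-)$ have sum $S/2$. Add
\eqref{book} over these four triples. Since $c(z^i)\geq0$ and
$c(y)+c(-y)\geq0$, we obtain $0\leq4L_3+\sup S$, as required.

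\emph{Step 3: separation.} Rational convex combinations are averages
of lists, so by continuity \eqref{long} holds throughout the convex
hull of $Z\cap B$. This hull is therefore disjoint from the convex set
$O=\{x\mid\sup x<-\eps(Z)\}$, which is open in the supremum norm. The
Hahn--Banach theorem gives a linear functional $f\neq0$ with
$f(o)\leq f(x)$ for $o\in O$ and $x\in Z\cap B$. Subtracting a
nonnegative contract keeps us in $O$, and $f$ is bounded above on $O$,
so $f$ is positive. Thus $f(1)>0$, and we normalize to $f(1)=1$. All
constants below $-\eps(Z)$ lie in $O$, so $f\geq-\eps(Z)$ on
$Z\cap B$. Completeness gives the other half of \eqref{explain}.
\end{proof}

\subsection{Countable Additivity}

In \cite{SH11}, countable additivity is obtained either from a
monotonicity condition on $\ell^\infty$ or from taking $c_0$ as the
space of contracts. The second route needs a further hypothesis,
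because the set being separated may have empty interior.

\begin{example}\label{ex:ultra}\rm
Let $X=c_0$ or $X=\ell^p$ with $1\leq p<\infty$, and let $\mathcal U$
be a free ultrafilter on $\mathbb N$. The set
$Z=\{x\in X\mid\{k\mid x_k\geq0\}\in\mathcal U\}$ satisfies all four
axioms of \cite{SH11}. It contains both $e^k$ and $-e^k$ for every
$k$. A continuous linear functional that is nonnegative on $Z$
therefore vanishes. So the functional in \cite[Theorem 23]{SH11}
cannot always be taken nonzero.
\end{example}

The right hypothesis is suggested by Christensen's theorem
\cite{Chr71} that a finitely additive probability on $\mathbb N$ which
is a Borel function of the set is countably additive. Recall that a
set has the Baire property if it differs from an open set by a meager
set. These sets form a $\sigma$-algebra, and each nonmeager one is
comeager in some nonempty open set \cite{Kec95}.

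\begin{definition}[Regular Decisions]
Let $X$ be a space of real sequences. A set $Z\subseteq X$ is regular
if, whenever $a,b\in X$ and $a_k<b_k$ for all $k$, its intersection
with the box $\prod_k[a_k,b_k]$ has the Baire property in the product
topology of that box.
\end{definition}

Every Borel set is regular. This includes the monotone rational
decision makers of \cite{SH11}. They accept $x$ exactly when they
accept all sufficiently long truncations of $x$, and their restriction
to each $\R^j$ is Borel. The latter follows by induction, since a
convex cone $C\neq\R^j$ with $C\cup-C=\R^j$ consists of an open half
space and a complete cone in the bounding hyperplane.

\begin{theorem}[Countably Additive Beliefs]\label{thm:ca}
Let $Z\subseteq\ell^\infty$ be complete and regular with
$\eps(Z)<\infty$. Then there are $p_k\geq0$ with $\sum p_k=1$ such
that $x\mapsto\sum p_kx_k$ explains $Z$ within $3\eps(Z)$.
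\end{theorem}
\begin{proof}
Put $\eps=\eps(Z)$ and take $f$ from Theorem \ref{thm:sep}. Let
$q_k=f(e^k)$ and $\beta=1-\sum q_k$. The functional
$g(x)=f(x)-\sum q_kx_k$ is positive, vanishes on finitely supported
sequences, and has $g(1)=\beta$. We show that $\beta\leq2\eps$.

For $y\in[0,1]^{\mathbb N}$ let
$c'(y)=\sup\{t\in\mathbb Q\mid y-t\in Z\}$. By \eqref{explain},
$|c'-f|\leq\eps$. By regularity, each set $\{c'>t\}$ has the Baire
property. Fix $\eta>0$ and cover the cube by finitely many sets with
the Baire property, on each of which $c'$ varies by at most $\eta$.
One of them, $A$, is comeager in a nonempty open set
$$
 U=U_1\times\dots\times U_r\times[0,1]\times[0,1]\times\cdots .
$$
By shrinking $U$ we may assume that the continuous function
$\sum q_ky_k$ varies by at most $\eta$ on $U$. Then $g$ varies by at
most $2\eps+2\eta$ on $A\cap U$.

For $n\geq2$ let $W$ consist of all $(y^1,\dots,y^n)\in U^n$ with
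$\sum_iy^i_k=1$ for every $k>r$. It is a product of the spaces $U_k^n$
and countably many simplices, and so is a Polish space. A coordinate
projection from a simplex onto $[0,1]$ is open. Hence each of the $n$
projections $W\to U$ is continuous and open, and pulls comeager sets
back to comeager sets. By Baire's theorem, some point of $W$ has all
$y^i\in A$. Since $\sum_ig(y^i)=\beta$, one of them has
$g(y^i)\leq\beta/n$. The same argument with $\sum_iy^i_k=n-1$ gives a
point of $A\cap U$ where $g\geq\beta(1-1/n)$. Thus
$\beta(1-2/n)\leq2\eps+2\eta$ for all $n$ and $\eta$, and
$\beta\leq2\eps$.

Put $p=q+\beta e^1$. For $x\in B$ we have
$|f(x)-\sum p_kx_k|=|g(x)-\beta x_1|\leq\beta\leq2\eps$, which proves
the theorem.
\end{proof}

When there is no sure loss, regularity is also necessary, and the
choice of contract space makes no difference to additivity. A vector
space $X$ of sequences is solid if $y\in X$ and $|x|\leq|y|$ imply
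$x\in X$. Examples are $c_0$, all $\ell^p$ with $1\leq p\leq\infty$,
and their weighted versions.

\begin{corollary}[Exact Beliefs]\label{cor:exact}
Let $X$ be a solid sequence space containing a strictly positive
sequence, and let $Z\cup-Z=X$. The following are equivalent.
\begin{enumerate}
\item $Z$ is regular, and no sum of three members of $Z$ is negative
on every event.
\item There is a nonzero sequence $p\geq0$ with $\sum p_k|x_k|<\infty$
for all $x\in X$ and
$$
 \Big\{x\in X\ \Big|\ \sum p_kx_k>0\Big\}\subseteq Z\subseteq
 \Big\{x\in X\ \Big|\ \sum p_kx_k\geq0\Big\}.
$$
\end{enumerate}
If $X\supseteq c_0$, then $p$ can be normalized to a probability
vector.
\end{corollary}
\begin{proof}
Assume 2. A sum of acceptable contracts has $\sum p_kx_k\geq0$, so it
is not negative everywhere. On each box the map $x\mapsto\sum p_kx_k$
is continuous and has a nowhere dense zero set, so $Z$ is regular.

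Assume 1. For strictly positive $u\in X$, the decision maker
$\{y\in\ell^\infty\mid(u_ky_k)\in Z\}$ is complete and regular and has
$L_3=0$. Theorem \ref{thm:ca} gives a probability vector $p^u$. Define
$f_u(x)=\sum p^u_kx_k/u_k$ on $X_u=\{x\mid\sup|x_k|/u_k<\infty\}$. For
$|x|\leq u/2$, $f_u(x)>0$ implies $x\in Z$, which implies
$f_u(x)\geq0$.

Fix $u$ and let $v\in X$ with $v\geq u$. By scaling, $f_u(x)>0$
implies $f_v(x)\geq0$ for all $x\in X_u$. Apply this to
$\pm(x-f_u(x)u)+\eta u$ and let $\eta\downarrow0$. We get
$f_v=f_v(u)f_u$ on $X_u$, where $f_v(u)>0$. Evaluating at unit vectors
shows that $(p^v_k/v_k)$ is a positive multiple of $p:=(p^u_k/u_k)$.
For any given $x\in X$, the choice $v=u+2|x|$ now gives the assertions
in 2.

Finally, a nonnegative sequence that is summable against every member
of $c_0$ lies in $\ell^1$.
\end{proof}

\section{Almost Rational Agents for Classes of Environments}\label{four}

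Following \cite{SH11}, we now take the events to be the environments
$\nu$ in a countable class $\mathcal M$. A task assigns to each policy
$\pi$ a value $V^\pi_\nu\in[0,1]$ in each environment, such as its
normalized expected total reward. For two policies, the contract
$\half(V^\pi_\nu-V^{\pi'}_\nu)_\nu$ lies in $B$.

\begin{definition}[Preference between Policies]
An agent with decision maker $Z$ weakly prefers $\pi$ to $\pi'$ if
$\half(V^\pi-V^{\pi'})\in Z$.
\end{definition}

\begin{corollary}[Approximate Bayes Optimality]
Let $Z$ be complete with $\eps(Z)<\infty$. Put $\delta=\eps(Z)$ if
$\mathcal M$ is finite. If $\mathcal M$ is infinite, assume that $Z$
is regular and put $\delta=3\eps(Z)$. There is a single prior $w$ on
$\mathcal M$ such that, for every task, a weak preference for $\pi$
over $\pi'$ implies
$$
 \sum_\nu w_\nu V^\pi_\nu\ \geq\ \sum_\nu w_\nu V^{\pi'}_\nu-2\delta .
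$$
In particular, a policy that is weakly preferred to all others is
within $2\delta$ of being Bayes optimal.
\end{corollary}
\begin{proof}
Take $w$ from Theorem \ref{thm:main} or Theorem \ref{thm:ca}, and
apply the second inclusion in \eqref{explain} to
$\half(V^\pi-V^{\pi'})$.
\end{proof}

The bound does not grow with the horizon, the number of actions or the
number of environments, and the preference need not be transitive.

\section{Conclusions}

For a complete decision maker, approximate consistency among five
bounded contracts already gives approximate probabilistic beliefs,
with no loss in the error. If $C_n$ is the least constant such that
every complete decision maker is explained within $C_nL_n$, we have
shown that
$$
 3\leq C_3\leq5,\qquad\frac32\leq C_4\leq2,\qquad
 \frac3{n-2}\leq C_n\leq\frac1{\lfloor(n-2)/3\rfloor}\quad(n\geq5).
$$
This determines $C_n$ for $n=5,8,11,\dots$ and gives $nC_n\to3$. We
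have not determined the other values of $C_n$, the best factor in
Theorem \ref{thm:ca}, or where in $[3,5]$ the Kalton--Roberts constant
lies.

\end{document}
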